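# Residual Risk over Convex Model Classes: An Exact Criterion for Attainment and Duality under Law Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Royset showed that the risk left in a random variable after affine adjustment by finitely many auxiliary variables is a closed convex functional, and that a best adjustment exists. We replace the affine models by an arbitrary convex class of integrable random variables that contains zero and has a free intercept. On an atomless probability space, closedness and attainment hold for all law-invariant regular measures of regret if and only if every integrable random variable has an $\mathcal L^1$-nearest point among the mean-zero members of the class. The same condition is equivalent to the validity, for all these measures, of a dual formula that needs no finiteness assumption. The results extend to subregular measures, and to spaces with atoms when law invariance is replaced by monotonicity in convex order. The condition holds for nonparametric, monotone, and convex regression and for hedging over finitely many periods. It can fail over infinitely many periods. Without law invariance, attainment fails on every proper infinite-dimensional linear class for some regular measure.

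**Keywords:** residual risk, risk quadrangle, nonparametric regression, convex order, proximinality, conjugate duality

## 1 Introduction

A loss $Y$ can often be predicted or offset with the help of other random variables. Rockafellar and Royset [18] measure what remains by the *residual risk*

$$\inf_{h\in\mathcal H}\big\{E[h]+\mathcal V(Y-h)\big\},$$

where $\mathcal V$ is a regular measure of regret on $\mathcal L^2$ and $\mathcal H$ consists of the affine functions of a random vector $X=(X_1,\dots,X_n)$. Their central result [18, Theorem 3.4] says that, for nondegenerate $X$, this functional is closed and convex, the infimum is attained, and its value exceeds $E[Y]$ unless $Y\in\mathcal H$. For finite measures of risk they also obtain a dual formula [18, Theorem 6.1]. Their compactness argument takes place in the coefficient space $\mathbb R^{n+1}$.

Many natural classes have no such coefficient space. A forecaster may allow all functions of $X$, or all monotone ones, and an investor may rebalance as information arrives. The regression theorem of the risk quadrangle [19], recently carried over to subregular measures by Grechuk, Malandii, Rockafellar, and Uryasev [10], applies to general classes. It relates the solutions of two problems, however, without asserting that there are any. In recent work on $\mathcal L^1$, existence is assumed, or obtained by moving to a reflexive space and requiring coercivity [16, Proposition 3.7 and Remark 3.1]. Related questions for capital requirements with several eligible assets are studied in [1, 5]. Exactness is known for infimal convolutions of law-invariant convex risk measures [6], but that result does not apply here because a model class is rarely law-invariant.

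Two standard methods fall short. Minimizing sequences need not be weakly compact, since they can concentrate mass on small events. Almost sure convergence of convex combinations [15, 21] is available, but measures of error need not be lower semicontinuous along such sequences. For instance, let $\mathcal E(Z)=\|Z\|_1+2|E[Z]|$, and let $A^\nu$ be decreasing events of probability $1/\nu$. Then $Z^\nu=1-\nu 1_{A^\nu}\to1$ almost surely, while $\mathcal E(Z^\nu)\to2<3=\mathcal E(1)$.

We show that, under law invariance, a single test problem decides the matter:

$$\text{minimize } E|Y-h| \text{ over } h\in\mathcal H \text{ subject to } E[h]=0. \tag{1}$$

Let $\mathcal H\subset\mathcal L^1$ be convex, contain zero, and be invariant under addition of constants. On an atomless space, the conclusions of [18, Theorem 3.4] hold on $\mathcal L^1$ for every law-invariant regular measure exactly when (1) is solvable for every $Y\in\mathcal L^1$. This is Theorem 3.4, and Theorem 5.1 shows that the same test governs duality. Sufficiency requires no finiteness, growth, or monotonicity of the measure, and no representation as an expected loss. The proof uses a solution of (1) to replace the mass lost by concentration. The replacement is an improvement in convex order, so it serves all law-invariant measures at once.

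Some ingredients come from the geometry of $\mathcal L^1$, namely subsequence splitting [14] and the existence of nearest points in sets closed in measure [3, 11]. The compactness in Lemma 3.2 is of the kind studied through the ball topology [9]. To our knowledge, the equivalence itself and the resulting existence theorems for general law-invariant measures are new. We also show that some restriction on the measure is unavoidable in infinite dimensions, and that optimal models may lie in no $\mathcal L^p$ with $p>1$ even when $Y\in\mathcal L^2$.

Section 2 collects facts about convex order, and Section 3 proves the main theorem. Section 4 applies the criterion to regression and hedging. Section 5 treats duality and ambiguity. Two counterexamples are given in an appendix.

## 2 Preliminaries and Convex Order

The probability space $(\Omega,\mathbb F,\mathbb P)$ may have atoms. We assume only that it carries a nonconstant random variable. Unless stated otherwise, convergence, boundedness, and closedness refer to the norm of $\mathcal L^1$. A functional with values in $(-\infty,\infty]$ is *closed* if it is lower semicontinuous. We write $y_\pm=\max\{\pm y,0\}$.

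For $p\in\{1,2\}$, a *measure of error* on $\mathcal L^p$ is a convex functional $\mathcal E:\mathcal L^p\to[0,\infty]$, closed in the norm of $\mathcal L^p$, with $\mathcal E(0)=0$. It is *regular* [18] if $\mathcal E(Y)>0$ for all $Y\ne0$. It is *subregular* [10] if for each $Y\neq0$ there is $\lambda>0$ with $\mathcal E(\lambda Y)>0$. The corresponding measures of regret, deviation, and risk are

$$\mathcal V(Y)=\mathcal E(Y)+E[Y],\qquad \mathcal D(Y)=\inf_{c\in\mathbb R}\mathcal E(Y-c),\qquad \mathcal R(Y)=\mathcal D(Y)+E[Y].$$

These four functionals form a *quadrangle*, to which we apply the same adjectives as to $\mathcal E$.

Let $u_Y(t)=E|Y-t|$. The *convex order* is defined by

$$Y\preceq Y'\iff E[Y]=E[Y']\ \text{ and }\ u_Y(t)\le u_{Y'}(t)\text{ for all }t\in\mathbb R.$$

Equivalently, $E[\varphi(Y)]\le E[\varphi(Y')]$ for all convex $\varphi:\mathbb R\to\mathbb R$. By Jensen's inequality, $E[Y|\mathbb G]\preceq Y$ for every sub-$\sigma$-field $\mathbb G$.

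A functional $\mathcal F$, convex or not, is *Schur-convex* if $Y\preceq Y'$ implies $\mathcal F(Y)\le\mathcal F(Y')$. On an atomless space, a proper closed convex functional on $\mathcal L^p$ is Schur-convex if and only if it is law-invariant; see [2]. We state our results under Schur-convexity, which therefore amounts to law invariance of the quadrangle in the atomless case.

**2.1 Lemma** (lower limits in convex order) *Suppose that $Z^\nu,Z\in\mathcal L^1$ satisfy*

$$\delta^\nu:=E[Z^\nu]-E[Z]\to0,\qquad \liminf_\nu u_{Z^\nu}(t)\ge u_Z(t)\ \text{ for all } t\in\mathbb R. \tag{2}$$

*(i) If $S\preceq Z$ takes finitely many values, $\varepsilon\in(0,1)$, and $S_\varepsilon=(1-\varepsilon)S+\varepsilon E[Z]$, then $S_\varepsilon+\delta^\nu\preceq Z^\nu$ for all large $\nu$.*

*(ii) Every closed Schur-convex $\mathcal F$ on $\mathcal L^1$ satisfies $\mathcal F(Z)\le\liminf_\nu\mathcal F(Z^\nu)$.*

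**Proof.** For constant $S$, Part (i) is Jensen's inequality. Otherwise, let $m=E[Z]$, and let $a<m<b$ be the essential infimum and supremum of $S$. Then $S_\varepsilon$ takes its values in a compact interval $I\subset(a,b)$. For $t\in I$, the variable $S-t$ takes both signs, so $u_S(t)>|m-t|$. Hence

$$u_{S_\varepsilon}(t)\le(1-\varepsilon)u_S(t)+\varepsilon|m-t|<u_S(t)\le u_Z(t).$$

By continuity, $u_Z-u_{S_\varepsilon}$ has a positive lower bound on $I$. The functions $u_{Z^\nu-\delta^\nu}$ are 1-Lipschitz, and their pointwise lower limit is at least $u_Z$. A finite net in $I$ therefore shows that they dominate $u_{S_\varepsilon}$ on $I$ for large $\nu$. Outside $I$ we have $u_{S_\varepsilon}(t)=|m-t|\le u_{Z^\nu-\delta^\nu}(t)$. The means agree, and (i) follows.

For (ii), choose finite partitions $\pi_k$ of $\Omega$ with $S^k:=E[Z|\pi_k]\to Z$. By closedness and (i),

$$\mathcal F(S^k_\varepsilon)\le\liminf_\nu\mathcal F(S^k_\varepsilon+\delta^\nu)\le\liminf_\nu\mathcal F(Z^\nu).$$

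Let $k\to\infty$ and $\varepsilon\to0$, and use closedness again. $\square$

**2.2 Lemma** (bounded level sets) *A Schur-convex subregular measure of error on $\mathcal L^1$ has bounded level sets.*

**Proof.** Fix $B\ne0$ with $E[B]=0$ and $|B|\le1$. Given $Z$, put $m=E[Z]$ and $s=\frac12\|Z-m\|_1$. Jensen's inequality and the triangle inequality give

$$u_Z(t)\ge\max\{|m-t|,\ 2s-|m-t|\}\ge\max\{|m-t|,s\}.$$

A convex function on $[-1,1]$ lies below its chord, so

$$u_{m+sB}(t)\le\tfrac12|m-t+s|+\tfrac12|m-t-s|=\max\{|m-t|,s\}.$$

Thus $m+sB\preceq Z$, and $\mathcal E(m+sB)\le\mathcal E(Z)$.

For $b\ge0$, the set $\{(m,s)\in\mathbb R^2\mid\mathcal E(m+sB)\le b\}$ is closed and convex and contains the origin. It contains no ray from the origin, because subregularity and convexity imply that $\mathcal E(\lambda Y)\to\infty$ as $\lambda\to\infty$ when $Y\ne0$. The set is therefore bounded. Since $\|Z\|_1\le|m|+2s$, the claim follows. $\square$

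Working in $\mathcal L^1$ does not exclude measures that are given on $\mathcal L^2$, as in [18]. The next fact is essentially known [7, 17]. We include a proof because atoms are allowed.

**2.3 Proposition** (extension from $\mathcal L^2$) *A Schur-convex subregular measure of error $\mathcal E$ on $\mathcal L^2$ has a unique closed Schur-convex extension to $\mathcal L^1$, namely*

$$\bar{\mathcal E}(Y)=\sup\big\{\mathcal E(E[Y|\pi])\mid \pi\text{ a finite partition of }\Omega\big\}.$$

*The extension is a subregular measure of error, and it is regular if $\mathcal E$ is.*

**Proof.** Each map $E[\,\cdot\,|\pi]$ is continuous from $\mathcal L^1$ to $\mathcal L^2$, so $\bar{\mathcal E}$ is closed and convex. Every $Y\in\mathcal L^p$ is an $\mathcal L^p$-limit of variables $E[Y|\pi^\nu]\preceq Y$. This gives both $\bar{\mathcal E}=\mathcal E$ on $\mathcal L^2$ and uniqueness.

If $Y'\preceq Y$, apply Lemma 2.1(i) with $S=E[Y'|\pi]$, $Z=Y$, and $Z^\nu=E[Y|\pi^\nu]$. It yields $\mathcal E(S_\varepsilon)\le\bar{\mathcal E}(Y)$. Letting $\varepsilon\to0$ and taking the supremum over $\pi$ proves Schur-convexity. Finally, $Y\ne0$ implies $E[Y|\pi]\ne0$ for some $\pi$, which gives the last assertions. $\square$

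## 3 Residual Risk over a Model Class

### 3.1 Definition and Motivation

**3.1 Definition** (model classes and residual risk) *A model class is a convex set $\mathcal H\subset\mathcal L^1$ with $0\in\mathcal H$ and $\mathcal H+c=\mathcal H$ for all $c\in\mathbb R$. Its centered part is $\mathcal H_0=\{h\in\mathcal H\mid E[h]=0\}$. For a given quadrangle, the residual risk of $Y$ over $\mathcal H$ is*

$$\mathcal R(Y|\mathcal H)=\inf_{h\in\mathcal H}\big\{E[h]+\mathcal V(Y-h)\big\}. \tag{3}$$

The choice $\mathcal H=\operatorname{span}\{1,X_1,\dots,X_n\}$ gives the notion in [18]. Since $\mathcal H=\mathcal H_0+\mathbb R$, we always have

$$\mathcal R(Y|\mathcal H)=E[Y]+\inf_{h\in\mathcal H}\mathcal E(Y-h)=E[Y]+\inf_{h\in\mathcal H_0}\mathcal D(Y-h)=\inf_{h\in\mathcal H_0}\mathcal R(Y-h). \tag{4}$$

**Example 1: Unrestricted prediction.** For a random element $X$ of any measurable space, let $\mathcal M(X)$ be the class of all integrable $f(X)$. If $\mathcal E$ is an expected loss, one can try to solve (3) separately for each value of $X$. Errors such as that of superquantile regression [18, Example 6] couple the values of $f$ at different points, and this route is no longer available.

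**Example 2: Dynamic hedging.** Let $S_0,\dots,S_T$ be an $\mathbb R^d$-valued process adapted to a filtration $(\mathbb F_t)$. The integrable variables of the form

$$h=c+\sum_{t=1}^T\langle\theta_t,S_t-S_{t-1}\rangle,\qquad c\in\mathbb R,\quad \theta_t\ \ \mathbb F_{t-1}\text{-measurable}, \tag{5}$$

make up a model class. When $S$ is a martingale, $E[h]$ equals the initial capital $c$; see [13]. Then (3) is a multiperiod version of the investor's problem in [18, Example 2].

### 3.2 Closedness and Attainment

A set $\mathcal C\subset\mathcal L^1$ is *proximinal* if every $Y\in\mathcal L^1$ has a nearest point in $\mathcal C$. For convex sets, this property yields a substitute for compactness. We write $\mathcal L^1(\mathbb G)$ for the integrable variables that are measurable with respect to a sub-$\sigma$-field $\mathbb G$.

**3.2 Lemma** (compactness from nearest points) *Let $\mathcal C\subset\mathcal L^1(\mathbb G)$ be convex, and suppose that every element of $\mathcal L^1(\mathbb G)$ has a nearest point in $\mathcal C$. Then every bounded sequence in $\mathcal C$ has a subsequence $\{h^\nu\}$ for which some $h\in\mathcal C$ satisfies*

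$$\|W-h\|_1\le\liminf_\nu\|W-h^\nu\|_1\quad\text{for all }W\in\mathcal L^1. \tag{6}$$

*In particular, $\mathcal C$ is proximinal.*

**Proof.** We begin with the splitting argument that goes back to [14]. Pass to a subsequence along which

$$a_k=\lim_\nu E\big[|h^\nu|1_{\{|h^\nu|\le k\}}\big]$$

exists for each positive integer $k$. The numbers $a_k$ increase to a finite limit $a$. After a further extraction and relabeling, we may assume that $E[|h^\nu|1_{\{|h^\nu|\le\nu\}}]$ is within $1/\nu$ of $a_\nu$. Put

$$A^\nu=\{|h^\nu|>\nu\},\qquad s^\nu=h^\nu1_{A^\nu},\qquad g^\nu=h^\nu-s^\nu.$$

Then $\mathbb P(A^\nu)\to0$. For each $k$ we have $E[|g^\nu|1_{\{|g^\nu|>k\}}]\to a-a_k$, so $\{g^\nu\}$ is uniformly integrable. By the Dunford–Pettis theorem, we may assume that $g^\nu$ converges weakly to some $f\in\mathcal L^1(\mathbb G)$. We may also assume that $\|s^\nu\|_1\to\sigma$.

By Mazur's theorem, some convex combination of $\{g^\mu\}_{\mu\ge\nu}$ is within $1/\nu$ of $f$. The same combination of the $h^\mu$ belongs to $\mathcal C$ and is within $1/\nu+\sup_{\mu\ge\nu}\|s^\mu\|_1$ of $f$. A point $h\in\mathcal C$ nearest to $f$ therefore satisfies

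$$\|f-h\|_1\le\sigma.$$

For any $W\in\mathcal L^1$, considering $A^\nu$ and its complement separately gives

$$\|W-h^\nu\|_1\ge\|W-g^\nu\|_1+\|s^\nu\|_1-2E\big[|W|1_{A^\nu}\big].$$

The last term tends to zero, and the norm is weakly lower semicontinuous. Thus

$$\liminf_\nu\|W-h^\nu\|_1\ge\|W-f\|_1+\sigma\ge\|W-h\|_1.$$

For the final assertion, apply (6) to a sequence that minimizes the distance to $W$. $\square$

The point $h$ does not depend on $W$. This lets us pass from the norm to all closed Schur-convex functionals.

**3.3 Lemma** (a common limit model) *Let $\mathcal H$ be a model class with $\mathcal H_0$ proximinal. Every bounded sequence in $\mathcal H$ has a subsequence $\{h^\nu\}$ for which some $h\in\mathcal H$ satisfies*

$$\mathcal F(Y-h)\le\liminf_\nu\mathcal F(Y^\nu-h^\nu)$$

*for every closed Schur-convex $\mathcal F$ on $\mathcal L^1$ and every convergent sequence $Y^\nu\to Y$.*

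**Proof.** Pass to a subsequence with $c^\nu:=E[h^\nu]\to c$. Apply Lemma 3.2, with $\mathbb G=\mathbb F$, to $h^\nu-c^\nu\in\mathcal H_0$. Call the resulting point $g$, and set $h=c+g$.

Let $Z^\nu=Y^\nu-h^\nu$ and $Z=Y-h$. Since $g$ has mean zero, $E[Z^\nu]\to E[Z]$. Taking $W=Y-c-t$ in (6) gives $u_Z(t)\le\liminf_\nu u_{Z^\nu}(t)$ for every $t$. Hence (2) holds, and Lemma 2.1(ii) applies. $\square$

For one of the converse implications we use the superexpectation errors of Malandii and Uryasev [16]. Up to the sign of the parameter, they can be written as

$$\mathcal E_m(Z)=\tfrac12\big(\|Z\|_1+|E[Z]-m|-|m|\big),\qquad m\in\mathbb R. \tag{7}$$

They are finite, subregular, and Schur-convex, as the formula shows.

**3.4 Theorem** (criterion for closedness and attainment) *For a model class $\mathcal H$, the following are equivalent.*

*(a) The centered part $\mathcal H_0$ is proximinal in $\mathcal L^1$.*

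*(b) For every Schur-convex subregular quadrangle on $\mathcal L^1$, the functional $\mathcal R(\cdot|\mathcal H)$ is closed and the infimum in (3) is attained for every $Y\in\mathcal L^1$.*

*(c) For every Schur-convex regular quadrangle on $\mathcal L^1$, the functional $\mathcal R(\cdot|\mathcal H)$ is closed.*

*(d) For each of the errors (7), the infimum in (3) is attained for every $Y\in\mathcal L^1$.*

*When these conditions hold, every Schur-convex subregular quadrangle on $\mathcal L^1$ also has the following properties.*

*(i) All infima in (4) are attained.*

*(ii) $E[Y]\le\mathcal R(Y|\mathcal H)\le\mathcal R(Y)\le\mathcal V(Y)$ for all $Y$.*

*(iii) $\mathcal R(\cdot|\mathcal H)$ is convex. It is monotonic if $\mathcal V$ is, and it is positively homogeneous if $\mathcal V$ is and $\mathcal H$ is a cone.*

*(iv) $\mathcal R(Y|\mathcal H)=E[Y]$ for $Y\in\mathcal H$, in particular for constant $Y$. If the quadrangle is regular, then $\mathcal R(Y|\mathcal H)>E[Y]$ for $Y\notin\mathcal H$.*

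**Proof.** *(a) implies (b).* Suppose that $Y^\nu\to Y$ and $\mathcal R(Y^\nu|\mathcal H)\le b<\infty$. Choose $h^\nu\in\mathcal H$ with

$$E[Y^\nu]+\mathcal E(Y^\nu-h^\nu)\le b+1/\nu.$$

By Lemma 2.2, the sequence $\{h^\nu\}$ is bounded. Lemma 3.3 supplies $h\in\mathcal H$ with $E[Y]+\mathcal E(Y-h)\le b$, which proves closedness. The choice $Y^\nu=Y$ and $b=\mathcal R(Y|\mathcal H)$ proves attainment when this value is finite. When it is infinite, every $h\in\mathcal H$ attains it.

*(b) implies (c) and (d).* Both are special cases.

*(d) implies (a).* Given $Y$, let $m=E[Y]$. For $h\in\mathcal H$,

$$2\mathcal E_m(Y-h)+|m|=\|Y-h\|_1+|E[h]|\ \ge\ \big\|Y-(h-E[h])\big\|_1,$$

with equality when $h\in\mathcal H_0$. If $h$ minimizes the left-hand side over $\mathcal H$, then $h-E[h]$ is a point of $\mathcal H_0$ nearest to $Y$.

*(c) implies (a).* Given $Y$, let $m=E[Y]$ and let $r\ge|m|$ be the distance from $Y$ to $\mathcal H_0$. Define

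$$\mathcal E(Z)=\begin{cases}\|Z\|_1&\text{if }\|Z-E[Z]+m\|_1\le r,\\ \infty&\text{otherwise.}\end{cases}$$

This is a regular measure of error. It is Schur-convex because the two norms equal $u_Z(0)$ and $u_Z(E[Z]-m)$.

Choose $h^\nu\in\mathcal H_0$ such that $W^\nu=Y-h^\nu$ has norm $r^\nu\to r$. Then $E[W^\nu_\pm]=(r^\nu\pm m)/2$. With $0/0$ read as $1$, put

$$Z^\nu=\frac{r+m}{r^\nu+m}\,W^\nu_+-\frac{r-m}{r^\nu-m}\,W^\nu_-.$$

Both coefficients lie in $[0,1]$, and

$$E[Z^\nu]=m,\qquad\|Z^\nu\|_1=r,\qquad\|Z^\nu-W^\nu\|_1=r^\nu-r.$$

Hence $Y^\nu:=h^\nu+Z^\nu\to Y$ and $\mathcal R(Y^\nu|\mathcal H)\le m+r$. By (c), $\mathcal R(Y|\mathcal H)$ is finite, so $\mathcal E(Y-h)<\infty$ for some $h\in\mathcal H$. This means that $\|Y-(h-E[h])\|_1\le r$, and $h-E[h]$ is a nearest point.

It remains to verify (i)–(iv). If $h$ attains (3), then it attains the first infimum in (4), and $h-E[h]$ attains the other two. Part (ii) follows from $\mathcal E\ge0$ and $\mathbb R\subset\mathcal H$. The expression minimized in (3) is jointly convex in $(Y,h)$, and it inherits monotonicity in $Y$ and joint positive homogeneity from $\mathcal V$. This gives (iii). For $Y\in\mathcal H$, the choice $h=Y$ proves the first claim in (iv). Conversely, if $\mathcal R(Y|\mathcal H)=E[Y]$, attainment gives $h\in\mathcal H$ with $\mathcal E(Y-h)=0$, and regularity forces $Y=h$. $\square$

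In particular, (a) is equivalent to closedness together with attainment for all Schur-convex regular quadrangles. We do not claim that attainment alone for the regular ones implies (a), since the errors (7) with $m\ne0$ are only subregular.

### 3.3 The Role of Law Invariance

Law invariance is not assumed in [18]. The next theorem shows that, at that level of generality, finite dimension is essential.

**3.5 Theorem** (arbitrary quadrangles) *Let $p\in\{1,2\}$, and let $\mathcal H\ne\mathcal L^p$ be a linear subspace of $\mathcal L^p$ that contains the constants.*

*(i) If $\mathcal H$ is finite-dimensional, then for every subregular quadrangle on $\mathcal L^p$ the functional $\mathcal R(\cdot|\mathcal H)$ is closed on $\mathcal L^p$ and (3) is attained.*

*(ii) If $\mathcal H$ is infinite-dimensional, then there are a finite, positively homogeneous, regular quadrangle on $\mathcal L^p$ and a $Y\in\mathcal L^p\setminus\mathcal H$ such that $\mathcal R(Y|\mathcal H)=E[Y]$ and (3) is not attained.*

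**Proof.** Part (i) follows by the argument of [18, Lemma 3.3]. Let $Y^\nu\to Y$ in $\mathcal L^p$, and let $\mathcal E(Y^\nu-h^\nu)$ be bounded, where $h^\nu\in\mathcal H$. If $\|h^\nu\|_p\to\infty$ along a subsequence, we may assume that $h^\nu/\|h^\nu\|_p\to g\ne0$. For every $\lambda>0$, closedness and convexity then give

$$\mathcal E(-\lambda g)\le\liminf_\nu\frac{\lambda}{\|h^\nu\|_p}\,\mathcal E(Y^\nu-h^\nu)=0,$$

contrary to subregularity. Thus $\{h^\nu\}$ has a cluster point in $\mathcal H$, and closedness of $\mathcal E$ yields both claims.

For (ii), it suffices to find a continuous norm $\mathcal E$ on $\mathcal L^p$ and a $Y\notin\mathcal H$ at $\mathcal E$-distance zero from $\mathcal H$. If $\mathcal H$ is not closed in $\mathcal L^p$, take $\mathcal E=\|\cdot\|_p$.

Otherwise, fix $Y\notin\mathcal H$ and a continuous linear functional $\psi$ that vanishes on $\mathcal H$ and has $\psi(Y)=1$. Like every infinite-dimensional Banach space, $\mathcal H$ contains a normalized basic sequence $\{e_k\}$. Let $M$ be its closed span. The coefficient functionals extend to a uniformly bounded sequence $\{\varphi_k\}$ on $\mathcal L^p$. After subtracting $\varphi_k(Y)\psi$, we may assume that $\varphi_k(Y)=0$. Define the continuous seminorm

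$$\mathcal E(Z)=\operatorname{dist}_p(Z,M+\mathbb RY)+\sum_{k=1}^\infty2^{-k}\big|\psi(Z)+\varphi_k(Z)/k\big|.$$

If $\mathcal E(Z)=0$, then $\psi(Z)=-\varphi_k(Z)/k\to0$. Hence $\psi(Z)=0$, $Z\in M$, and all coefficients of $Z$ vanish. Thus $\mathcal E$ is a norm. Finally, $\mathcal E(Y-\sum_{k\le\nu}ke_k)=2^{-\nu}\to0$. $\square$

## 4 Regression and Hedging Models

### 4.1 Verifying the Criterion

Our first test adapts the classical argument for sets closed in measure [3, 11]. The hypothesis is placed on $\mathcal H$, because $\mathcal H_0$ typically does not satisfy it.

**4.1 Proposition** (almost sure limits) *If a model class $\mathcal H$ contains the limit of each of its bounded, almost surely convergent sequences, then $\mathcal H_0$ is proximinal.*

**Proof.** Let $r$ be the distance from $Y$ to $\mathcal H_0$, and choose $h^\nu\in\mathcal H_0$ with $\|Y-h^\nu\|_1\to r$. Komlós' theorem [15] states that a bounded sequence in $\mathcal L^1$ has a subsequence whose arithmetic means converge almost surely to an integrable limit. These means again form a minimizing sequence in $\mathcal H_0$. We may thus assume that $h^\nu\to f\in\mathcal H$ almost surely and that $\|f-h^\nu\|_1\to\sigma$.

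The difference $|Y-h^\nu|-|f-h^\nu|$ is bounded in absolute value by $|Y-f|$ and converges to $|Y-f|$. Dominated convergence gives $r=\|Y-f\|_1+\sigma$. Also, $E[f]=E[f-h^\nu]$ for all $\nu$, so $|E[f]|\le\sigma$. Hence $f-E[f]\in\mathcal H_0$ is within distance $r$ of $Y$. $\square$

**4.2 Corollary** (existence of optimal models) *All conclusions of Theorem 3.4 hold when $\mathcal H$ consists of all integrable variables of any one of the following forms:*

*(i) $f(X)$, where $X$ is a given random element and $f$ is measurable;*

*(ii) $f(X)$, where $X$ is a given random vector and $f:\mathbb R^n\to[-\infty,\infty]$ is Borel and nondecreasing in each coordinate;*

*(iii) $f(X)$, where $X$ is a given random vector and $f:\mathbb R^n\to[-\infty,\infty]$ is Borel and convex;*

*(iv) $f_1(X_1)+\dots+f_n(X_n)$ with real-valued Borel $f_i$, provided that the law of $X$ is equivalent to the product of its marginals;*

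*(v) the hedges (5), for a given adapted process and a finite horizon.*

**Proof.** These are model classes, with the convention $\infty-\infty=\infty$ used to form convex combinations in (ii) and (iii). We verify the hypothesis of Proposition 4.1.

In (i)–(iii), an almost sure limit of $f^\nu(X)$ equals $f(X)$ with $f=\limsup_\nu f^\nu$. This operation preserves measurability, monotonicity, and convexity.

In (iv), let $\mu$ be the product of the marginals, and let the additive functions $f^\nu$ converge $\mu$-almost everywhere to a finite limit. Write $a[i,x_i]$ for the point $a$ with its $i$th coordinate replaced by $x_i$. By Fubini's theorem, there is an $a$ such that $f^\nu$ has a finite limit at $a$ and, for $\mu$-almost every $x$, at each $a[i,x_i]$. Passing to the limit in

$$f^\nu(x)=\sum_{i=1}^nf^\nu(a[i,x_i])-(n-1)f^\nu(a)$$

shows that the limit is additive.

For (v), Stricker's lemma [20], [4, Section 6.8] states that, for any adapted process over a finite horizon, the linear space of all sums (5) with $c=0$ is closed under convergence in probability. Adding the one-dimensional space of constants preserves closedness. $\square$

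Together with Proposition 2.3, this shows for instance that superquantile regression has a solution over each of these classes.

The hypothesis of Proposition 4.1 is not necessary. We illustrate this with models that must be uncorrelated with given factors, for which the criterion can be evaluated exactly.

**4.3 Proposition** (covariance constraints) *Let $\xi$ be a bounded $\sigma(X)$-measurable random vector in $\mathbb R^d$, and let*

$$\mathcal H=\{h\in\mathcal M(X)\mid E[h\xi]=E[h]E[\xi]\}.$$

*Then $\mathcal H_0$ is proximinal if and only if the set*

$$K=\{E[P\xi]\mid P\in\mathcal M(X),\ P\ge0,\ E[P]=1\}$$

*is closed. For $d=1$, this means that $\xi$ takes both its essential infimum and its essential supremum with positive probability.*

**Proof.** By Lemma 3.2, it suffices to consider nearest points to elements $Y\in\mathcal M(X)$. The map $TZ=(E[Z],E[Z\xi])$ on $\mathcal M(X)$ has kernel $\mathcal H_0$. With $\mathbb B$ denoting the closed unit ball of $\mathcal M(X)$, the distance from $Y$ to $\mathcal H_0$ equals

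$$\inf\{\lambda\ge0\mid TY\in\lambda T(\mathbb B)\},$$

and a nearest point exists exactly when this infimum is attained. The infimum defines a norm on the finite-dimensional range of $T$. It is therefore always attained if and only if $T(\mathbb B)$ is closed.

Splitting $Z$ into positive and negative parts shows that $T(\mathbb B)$ is the convex hull of $K'\cup(-K')$, where $K'=\{1\}\times K$. If the bounded set $K$ is closed, this hull is compact. Conversely, $K'$ is the section of $T(\mathbb B)$ on which the first coordinate equals one, so it is closed whenever $T(\mathbb B)$ is.

For $d=1$, the set $K$ is an interval whose endpoints are the essential bounds of $\xi$. An endpoint belongs to $K$ exactly when $\xi$ takes that value with positive probability. $\square$

Suppose that $\sigma(X)$ is atomless and $d=1$. A two-valued $\xi$ passes the test. Its class does not satisfy the hypothesis of Proposition 4.1, because any covariance can be corrected on an arbitrarily small event at bounded cost in $\mathcal L^1$.

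Next, let $\xi$ have mean zero, an atom at $\|\xi\|_\infty$, and no atom at its essential infimum. Then $\mathcal H$ is the kernel of a norm-attaining functional on $\mathcal M(X)$, so it is proximinal by Lemma 3.2. Yet $\mathcal H_0$ is not proximinal. The mean constraint in (1) therefore cannot be omitted.

### 4.2 Approximation by Finitely Many Features

For Schur-convex measures that are finite on $\mathcal L^2$, the attained problem over $\mathcal M(X)$ is the limit of the affine problems of [18].

**4.4 Theorem** (limit of affine residual risks) *Consider a Schur-convex subregular quadrangle on $\mathcal L^1$ with $\mathcal R$ finite on $\mathcal L^2$. Let $\mathcal H^1\subset\mathcal H^2\subset\cdots$ be finite-dimensional subspaces of $\mathcal M(X)\cap\mathcal L^2$ that contain the constants and whose union is dense there in the norm of $\mathcal L^2$. Then*

$$\mathcal R(Y|\mathcal H^n)\downarrow\mathcal R(Y|\mathcal M(X))\quad\text{for every }Y\in\mathcal L^2.$$

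**Proof.** Theorem 3.4, applied to the class of constants, shows that $\mathcal D$ is closed. Being finite and convex on $\mathcal L^2$, it is continuous there. Hence $\mathcal R(Y|\mathcal H^n)$ decreases to $E[Y]+\rho(Y)$, where

$$\rho(Y)=\inf\{\mathcal D(Y-h)\mid h\in\mathcal M(X)\cap\mathcal L^2\}.$$

The functional $\rho$ is convex and satisfies $0\le\rho\le\mathcal D$, so it too is continuous on $\mathcal L^2$. It remains to prove that $\rho(Y)\le\mathcal D(Y-h)$ for every $h\in\mathcal M(X)$.

Let $A_k=\{|h|\le k\}$. Let $c_k$ be the conditional mean of $Y-h$ on $A_k^c$, with $c_k=0$ if that event is null. The variable $h_k=h1_{A_k}-c_k1_{A_k^c}$ is bounded and belongs to $\mathcal M(X)$. Moreover,

$$Y1_{A_k}-h_k=(Y-h)1_{A_k}+c_k1_{A_k^c}$$

is a conditional expectation of $Y-h$. Since $\mathcal D$ inherits Schur-convexity from $\mathcal E$, we obtain $\rho(Y1_{A_k})\le\mathcal D(Y-h)$. Finally, $Y1_{A_k}\to Y$ in $\mathcal L^2$. $\square$

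The limiting value need not be attained by a square-integrable model; see Example 3.

## 5 Duality and Robustness

### 5.1 Dual Expressions

For $Q\in\mathcal L^\infty$, let $\mathcal R^*(Q)=\sup_{Y\in\mathcal L^1}\{E[QY]-\mathcal R(Y)\}$.

**5.1 Theorem** (criterion for duality) *Let $\mathcal H$ be a model class. If $\mathcal H_0$ is proximinal, then every Schur-convex subregular quadrangle on $\mathcal L^1$ satisfies*

$$\mathcal R(Y|\mathcal H)=\sup_{Q\in\mathcal L^\infty}\Big\{E[QY]-\mathcal R^*(Q)-\sup_{h\in\mathcal H_0}E[Qh]\Big\}\quad\text{for all }Y\in\mathcal L^1. \tag{8}$$

*Conversely, if (8) holds for every Schur-convex regular quadrangle, then $\mathcal H_0$ is proximinal. In particular, for every Schur-convex subregular quadrangle and every random element $X$,*

$$\min_{h\in\mathcal M(X)}\big\{E[h]+\mathcal V(Y-h)\big\}=\sup_{Q\in\mathcal L^\infty}\big\{E[QY]-\mathcal R^*(Q)\ \big|\ E[Q|X]=1\big\}. \tag{9}$$

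**Proof.** By the last expression in (4), the conjugate of $\mathcal R(\cdot|\mathcal H)$ at $Q$ is

$$\sup_{h\in\mathcal H_0}\ \sup_{Y\in\mathcal L^1}\big\{E[QY]-\mathcal R(Y-h)\big\}=\mathcal R^*(Q)+\sup_{h\in\mathcal H_0}E[Qh].$$

For any model class, $\mathcal R(\cdot|\mathcal H)$ is proper and convex. By the Fenchel–Moreau theorem, (8) is therefore equivalent to its closedness. The first two assertions now follow from Theorem 3.4.

Since $\mathcal R(c)=c$ for constants, $\mathcal R^*(Q)<\infty$ implies $E[Q]=1$. For such $Q$ and $\mathcal H=\mathcal M(X)$, the inner supremum in (8) is zero if $E[Q|X]=1$ and infinite otherwise. Corollary 4.2(i) then gives (9). $\square$

For finite-dimensional $\mathcal H\subset\mathcal L^2$, the same computation and Theorem 3.5(i) give (8) on $\mathcal L^2$, with $Q\in\mathcal L^2$, for every subregular quadrangle. This recovers [18, Theorem 6.1] without its finiteness assumption.

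When $\mathcal R$ is monotonic, the relevant $Q$ are probability densities. In [18] they must preserve the mean of $X$. In (9) they must preserve its entire distribution.

### 5.2 Ambiguous Losses and Side Constraints

The limit model in Lemma 3.3 depends neither on the loss nor on the functional. It can therefore serve infinitely many of them at once, including nonconvex ones.

**5.2 Theorem** (minimax models) *Let $\mathcal H$ be a model class with $\mathcal H_0$ proximinal, and let $I\ne\emptyset$ and $J$ be arbitrary index sets. For $i\in I\cup J$, let $Y_i\in\mathcal L^1$ and let $\mathcal F_i$ be closed and Schur-convex on $\mathcal L^1$. Suppose that at least one $\mathcal F_i$ has bounded level sets. Then, for any real numbers $b_j$, the problem*

$$\text{minimize }\ \sup_{i\in I}\mathcal F_i(Y_i-h)\quad\text{over }h\in\mathcal H\quad\text{subject to }\ \mathcal F_j(Y_j-h)\le b_j,\ \ j\in J,$$

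*has a solution whenever it is feasible.*

**Proof.** If the optimal value is $\infty$, every feasible point is a solution. Otherwise, take a feasible minimizing sequence whose objective values are bounded above. It is bounded by the level-set assumption. The point $h$ from Lemma 3.3 satisfies

$$\mathcal F_i(Y_i-h)\le\liminf_\nu\mathcal F_i(Y_i-h^\nu)\quad\text{for all }i\in I\cup J$$

along one subsequence. It is therefore feasible and optimal. $\square$

Take $\mathcal F_i=\mathcal E_i+E[Y_i]$ for Schur-convex subregular errors $\mathcal E_i$. The theorem then gives a minimizer of $\sup_i\{E[h]+\mathcal V_i(Y_i-h)\}$, in which both the loss and the attitude toward it are ambiguous. Constraints with $\mathcal F_t(Z)=E[(Z-t)_+]$, $t\in\mathbb R$, express stochastic dominance requirements on the residual. No lower semicontinuity under almost sure convergence, such as the prudence property studied in [8], is required.

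## Appendix

The first example shows why models must be sought in $\mathcal L^1$. The second gives a natural closed subspace that fails the criterion.

**Example 3: An optimal model that is only integrable.** Fix $\kappa>1$ and let $\mathcal V(Z)=\kappa\|Z_+\|_2$. This regret is regular, Schur-convex, monotonic, positively homogeneous, and finite on $\mathcal L^2$.

Choose a symmetric $X$ with $|X|>1$ and $E|X|=\kappa^2$ that belongs to no $\mathcal L^p$ with $p>1$. Let $A$ be an event with $\mathbb P(A|X)=1/|X|$, and set

$$Y=X_+1_A,\qquad Q=|X|1_A.$$

Then $E[Y^2]=E[X_+]<\infty$, $\|Q\|_2=\kappa$, and $E[Q|X]=1$. For $h\in\mathcal M(X)$, the Cauchy–Schwarz inequality gives

$$E[h]+\mathcal V(Y-h)\ge E[h]+E[Q(Y-h)_+]\ge E[QY]=E[X_+].$$

Equality holds for $h=X_+$.

Conversely, equality forces $(Y-h)_+=\lambda Q$ for some $\lambda\ge0$. Then $h\ge0$ on $A^c$, and hence almost surely, because $\mathbb P(A^c|X)>0$. Evaluating on $A\cap\{X<0\}$ shows that $\lambda=0$. Thus $h\ge X_+$ on $A$, and hence almost surely, because $\mathbb P(A|X)>0$. Equality also gives $E[h]=E[X_+]$, so $h=X_+$. The unique optimal model therefore lies in no $\mathcal L^p$ with $p>1$.

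**Example 4: Hedging over an infinite horizon.** This example uses the classical doubling strategy; compare [12]. Let $\xi_1,\xi_2,\dots$ be independent symmetric signs. Let $\tau$ be independent of them, with $\mathbb P(\tau=k)=2^{-k-1}$ for $k\ge1$ and $\mathbb P(\tau=\infty)=1/2$. The field $\mathbb F_t$ is generated by $\xi_1,\dots,\xi_t$ and the events $\{\tau=k\}$, $k\le t$. Let $\mathcal H$ be the closure of the space of all $c+\sum_{t=1}^T\theta_t\xi_t$, with $T<\infty$ and $\theta_t$ measurable with respect to $\mathbb F_{t-1}$.

Put

$$A_k=\{\xi_1=\dots=\xi_k=1\},\qquad M_k=2^k1_{A_k},\qquad Y=\sum_{k\ge1}M_k1_{\{\tau=k\}},$$

with $M_0=1$. Then $E[Y]=1/2$. Since $M_k-M_{k-1}=M_{k-1}\xi_k$, the variables $h^\nu=M_{\min\{\tau,\nu\}}$ belong to $\mathcal H$ and have mean one. They satisfy

$$E[(Y-h^\nu)_+]\le E[Y1_{\{\tau>\nu\}}]\to0.$$

The distance from $Y-1$ to $\mathcal H_0$ is therefore $1/2=|E[Y-1]|$. A nearest point $g$ would give an element $h=1+g\in\mathcal H$ with $h\ge Y$.

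Every $h\in\mathcal H$ has the same conditional mean on $A_k\cap\{\tau=k\}$ as on $A_k\cap\{\tau\ge k\}$. For a finite sum, this holds because $E[h|\mathbb F_k]$ is determined by $\mathbb F_{k-1}$ and $\xi_k$. The property passes to limits. Hence $h\ge Y$ would imply

$$E\big[h1_{A_k\cap\{\tau\ge k\}}\big]\ge\mathbb P(\tau\ge k)\ge\tfrac12\quad\text{for all }k.$$

This contradicts integrability, since $\mathbb P(A_k)\to0$. Thus $\mathcal H_0$ is not proximinal. By Theorem 5.1, some Schur-convex regular quadrangle has a duality gap over $\mathcal H$, although none does over any finite horizon.
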